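# ONE BLOCK, TWO GRAPHS: THE CROSS BLOCK IDENTIFIES SATURATING DIFFUSIONS AT ANY OBSERVATION GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampled diffusion carries two graphs: a directed one given by its drift Jacobian and an undirected one given by its innovation precision. For linear drifts, two derivative blocks of the transition score are known to determine both graphs once a branch of the matrix logarithm is fixed, while the cross block by itself does not. We show that a saturating nonlinearity removes this obstruction. For stable linear drifts with added saturating terms, including tanh networks of any depth, the cross block at a single, arbitrary gap determines the drift Jacobian and the innovation covariance exactly. The only further hypothesis is a rank condition, which holds for almost every linear part once one sigmoidal edge is present. No curvature block, small gap, reversibility or branch condition is needed. A converse shows that the rank condition is necessary and sufficient for additive tanh networks with distinct decay rates. For linear drifts, we show that every pair of gaps admits a counterexample, whereas three gaps suffice within the reversible class and generically beyond it. Over compact model classes, these ideas give exact support recovery under a margin condition with no finite-gap bias term.

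## 1 INTRODUCTION

When a continuous-time system is observed at separated times, an association between two coordinates may come from the drift or from correlated noise. Anonymous (2027), hereafter the CAST paper, proposes to tell these apart by differentiating the score of the increment. The derivative in the increment is the *curvature block*, and the derivative in the starting state is the *cross block*. Proposition 3.1 of that paper shows that the two blocks identify a stable linear system when the branch of the matrix logarithm is unique. It also constructs two linear systems with different graphs and the same cross block at one gap.

Three questions remain. First, exact identification is proved only for linear drifts. For nonlinear drifts, the readout is an approximation whose error is controlled by assumption. Second, the support-recovery guarantee (Theorem D.2 and Corollary 4.1 there) requires edge strengths to exceed a finite-gap bias that persists even with an exact score. Third, Remark B.2 there leaves open whether cross blocks at several gaps restore identifiability.

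We address all three using the cross block alone. The counterexample in the CAST paper depends on linearity. A saturating term leaves a kink in the large-scale log transition density, and the shape of this kink records when the most likely path crossed the switching region. The cross block retains the kink, and the kink determines the linear dynamics and the noise.

**Contributions.** **(i)** We prove that, under a rank condition, one cross block at any gap determines the drift Jacobian and innovation covariance of a nonparametric saturating model (Theorem 4.1). A converse makes the condition exact for additive tanh networks with distinct decay rates (Theorem 4.2 and Corollary 4.3). **(ii)** We answer the several-gap question for linear drifts. In the reversible class, exactly three gaps are needed in the worst case (Theorem 4.4). **(iii)** We obtain two-layer support recovery with an error that vanishes with the score error at a fixed gap. Convergence of score values is enough (Corollary 4.5).

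## 2 PRELIMINARIES

**Saturating models.** We consider

$$
dX_t=F(X_t)\,dt+L\,dW_t,\qquad F(x)=Ax+f(x),\qquad \Sigma=LL^\top\succ0,
\tag{1}
$$

on $\mathbb R^D$, with $A$ Hurwitz. The model is *saturating* if

$$
f(x)=g(w_1\cdot x,\dots,w_N\cdot x),\qquad g\in C^\infty(\mathbb R^N,\mathbb R^D),\qquad |\partial_kg(t)|\le C(1+|t_k|)^{-3}.
\tag{2}
$$

None of $A$, $\Sigma$, $N$, $g$ or the directions $w_k$ is assumed known. The class contains linear drifts and sums of linear and tanh edge mechanisms. It also allows $f$ to be any smooth feedforward network whose first hidden layer is tanh or logistic. We merge parallel directions, so the $w_k$ are nonzero and pairwise nonparallel.

**Structural targets.** Following the CAST paper, $G_{\rm dyn}$ contains $i\to j$, for $i\ne j$, when $\|\partial_iF_j\|_{L^2(\pi)}>0$. Here $\pi$ is a fixed probability law for the evaluation states. The graph $G_{\rm inst}$ is the off-diagonal support of $\Theta=\Sigma^{-1}$. Both are functions of $(\nabla F,\Sigma)$.

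**The cross block.** Let $p(x,y)$ be the transition density at gap $\Delta$, which is smooth and positive. The score of the standardized increment and its cross block are

$$
s(z\mid x)=\nabla_z\log p(x,x+\sqrt\Delta\,z),\qquad J_{zx}=\partial_xs .
$$

Write $u=y-x$, and call a function *separable* if it has the form $a(x)+b(u)$. Equivalently, all its rectangular differences

$$
h(x_1,u_1)-h(x_1,u_2)-h(x_2,u_1)+h(x_2,u_2)
$$

vanish. Primes will always denote a second model. Two models have the same cross block exactly when $\log p'-\log p$ is separable.

**The linear reference.** Let $p_0$ be the transition density with $f=0$, and set

$$
M=e^{A\Delta},\quad Q_t=\int_0^te^{Ar}\Sigma e^{A^\top r}dr,\quad Q=Q_\Delta,\quad P=Q_\infty,\quad K=Q^{-1}(M-I).
$$

The cross block of $p_0$ is $\sqrt\Delta\,K$. The matrix $K$ is invertible because $A$ is Hurwitz.

## 3 METHOD

We hold the gap fixed and move the endpoints of the transition far apart. This replaces the short-time expansion of the CAST readout by one that is valid at every gap.

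### 3.1 Distant endpoints: from the density to a path integral

For an endpoint pair $\zeta=(x,y)$, define

$$
\lambda=Q^{-1}(y-Mx),\qquad \lambda_\tau=e^{A^\top\tau}\lambda,\qquad m_\tau=e^{-A\tau}(y-Q_\tau\lambda).
\tag{3}
$$

All three are linear in $\zeta$. The path $m_\tau$ is the mean of the linear bridge run backwards, from $m_0=y$ to $m_\Delta=x$.

By (2), $g$ extends continuously to $[-\infty,\infty]^N$. Hence $f_\infty(x)=\lim_{R\to\infty}f(Rx)$ exists and is constant on each open cell cut out by the hyperplanes $w_k^\perp$. Put

$$
\psi=\log(p/p_0),\qquad S(\zeta)=\int_0^\Delta f_\infty(m_\tau)\cdot\lambda_\tau\,d\tau .
$$

Call $\zeta$ *regular* if the functions $\tau\mapsto w_k\cdot m_\tau$ have only simple zeros on $[0,\Delta]$, none vanishes at $\Delta$, and no two vanish at the same point of $(0,\Delta)$.

**Lemma 3.1 (Expansion at a fixed gap).** *For each $y$, the pair $(x,y)$ is regular for almost every $x$. If $\zeta$ is regular, then $\psi(R\zeta)=RS(\zeta)+O(1)$ as $R\to\infty$. If also $\zeta=(\xi,0)$, there is an affine function $a$ such that, for every $\omega=(x,y)$,*

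$$
\psi(R\zeta+\omega)-RS(\zeta)\longrightarrow T(y)+a(\omega),\qquad
T(y)=\int_0^\infty\lambda\cdot\big[f(y-t\Sigma\lambda)-f_\infty(-\Sigma\lambda)\big]dt,
\tag{4}
$$

*where $\lambda=\lambda(\zeta)$.*

The proof is in Appendix B. We use $S$ to identify $(A,\Sigma)$, and then $T$ to identify $\nabla f$.

### 3.2 Switches: from a kink to the linear part

A *facet* is a connected component of a hyperplane $w_k^\perp$ with the other hyperplanes removed. A *switch* is a pair $(w,c)$ in which $w$ is one of the $w_k$ and $c\ne0$ is the jump of $f_\infty$ across a facet of $w^\perp$, from the negative side to the positive side. For example, $f(x)=b\tanh(x_i)e_j$ has the switch $(e_i,2be_j)$ when $b\ne0$.

As $y$ crosses such a facet, $S$ passes from one analytic branch to another. The branches differ by

$$
V(\zeta)=\int_0^{\tau(\zeta)}c\cdot\lambda_r\,dr,
\tag{5}
$$

where $\tau(\zeta)$ is the solution near zero of $w\cdot m_\tau(\zeta)=0$. A separable function cannot cancel a kink along $w\cdot(x+u)=0$, so the cross block retains $V$.

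**Lemma 3.2 (Rigidity of the kink).** *Suppose $K=K'$, and let $E=Q'^{-1}-Q^{-1}$. Fix $w\ne0$, $c\ne0$ and any $c'$. Suppose $\tau=0$ is a simple zero of both $w\cdot m_\tau(\zeta_0)$ and $w\cdot m'_\tau(\zeta_0)$. If $V=V'$ near $\zeta_0$, then*

$$
e^{A'\tau}q=e^{A\tau}q,\qquad Ee^{A\tau}q=0\qquad\text{for } q\in\{c,Pw\}\text{ and all }\tau\in\mathbb R .
$$

The proof is in Appendix C. The lemma singles out the subspace

$$
\mathcal C=\operatorname{span}\{A^rc,\ A^rPw:\ (w,c)\text{ a switch},\ 0\le r<D\}.
\tag{6}
$$

We call $\mathcal C=\mathbb R^D$ the *rank condition*. It is a controllability condition in the sense of Kalman (1960), and it does not involve $\Delta$. It fails exactly when some eigenmode of the linear reference receives none of the jumps $c$ and, at stationarity, is uncorrelated with every switching variable $w\cdot X$.

### 3.3 From a cross block to edge scores

Let $(\phi_r)_{r\ge1}$ enumerate the translates and dilates of a smooth nonnegative bump on $\mathbb R^{2D}$ with rational centers and radii. Compare cross blocks by

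$$
d(J,J')=\sum_r2^{-r}\min\Big\{1,\Big\|\int\phi_r\,(J-J')\,dx\,dz\Big\|\Big\}.
$$

Given an estimate $\widehat J$ and a class $\mathcal K$ of saturating models, choose

$$
\widehat\theta\in\arg\min_{\theta\in\mathcal K}d(J_{zx}^\theta,\widehat J).
\tag{7}
$$

The edge scores are $\|\partial_i\widehat F_j\|_{L^2(\pi)}$ and $|\widehat\Theta_{ij}|$. If $\widehat J=\partial_x\widehat s$, integration by parts shows that $d(\widehat J,J_{zx})\to0$ whenever $\widehat s\to s$ locally in $L^1$.

## 4 THEORY

We first determine what one cross block identifies. We then count the gaps needed for linear drifts, and finally pass to support recovery.

### 4.1 Identification from one block at one gap

**Theorem 4.1 (The cross block identifies both layers).** *Let $\Delta>0$ be arbitrary, and suppose two saturating models have the same cross block at gap $\Delta$. Let $\mathcal C$ be the subspace (6) of the first model. Then $A'=A$ and $Q'^{-1}=Q^{-1}$ on $\mathcal C$. If $\mathcal C=\mathbb R^D$, then*

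$$
\nabla F'=\nabla F\quad\text{on }\mathbb R^D,\qquad \Sigma'=\Sigma,
$$

*so both graphs agree. If both drifts are real analytic, it suffices that the cross blocks agree on a nonempty open set.*

The proof is in Appendix C. The second model need not satisfy the rank condition.

The condition is generic. If $f_\infty$ takes different values on two cells, there is a switch $(w,c)$, and $\det[c,Ac,\dots,A^{D-1}c]$ is a nonzero polynomial in $A$. The conclusion therefore holds for almost every Hurwitz $A$, simultaneously for all $\Sigma$ and all $\Delta$, however small the nonlinearity is.

For the converse, let $\mathcal O=\operatorname{span}\{(A^\top)^rw_k:r\ge0,\ k\le N\}$. Let $\mathcal C^*$ be the smallest $A$-invariant subspace containing $\Sigma\mathcal O$ and all differences $f(x)-f(\tilde x)$. The integral defining $P$ shows that $\mathcal C\subseteq\mathcal C^*$.

**Theorem 4.2 (Converse).** *Suppose $\mathcal C^*\ne\mathbb R^D$, and no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi i/\Delta$. Then a continuum of saturating models, with pairwise different $(\nabla F',\Sigma')$, share the cross block of the given model at gap $\Delta$.*

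A linear model has $\mathcal C^*=\{0\}$, so the CAST counterexample is the extreme case of this obstruction. For a standard network family, the two theorems meet.

**Corollary 4.3 (Exact criterion for tanh networks).** *Let*

$$
F_j(x)=-a_jx_j+\sum_{i\to j}b_{ji}\tanh x_i
$$

*on any directed graph without self-loops, with distinct $a_j>0$ and nonzero weights $b_{ji}$. Fix any $\Sigma\succ0$ and $\Delta>0$. The cross block determines $(\nabla F,\Sigma)$ among all saturating models if and only if every isolated node $j$ has $\Sigma_{ji}\ne0$ for some node $i$ with an outgoing edge. In particular, it does so whenever the graph has no isolated node.*

Both statements are proved in Appendix D.

### 4.2 Linear drifts and several gaps

A stable linear model is *reversible* if $A\Sigma=\Sigma A^\top$. The models in the CAST counterexample are reversible.

**Theorem 4.4 (Two gaps can fail, three suffice).** *Consider stable linear models.*

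1. *For every $D\ge2$ and every two gaps, there are two reversible models with the same cross blocks at both gaps, such that both graphs are empty in one model and complete in the other.*
2. *Cross blocks at any three distinct gaps determine $(A,\Sigma)$ within the reversible class.*
3. *Fix two distinct gaps. For almost every $(A,\Sigma)$, all but countably many choices of a third gap make the three cross blocks determine $(A,\Sigma)$ among all stable linear models. Any infinite bounded set of gaps does so for every $(A,\Sigma)$.*

The proof is in Appendix E. Part 1 extends the negative half of the CAST proposition from one gap to two. Parts 2 and 3 answer the identifiability question in its Remark B.2.

### 4.3 From score error to support recovery

Give the models the topology of convergence of $(A,\Sigma)$ and local $C^1$ convergence of $f$. Let $\mathcal K$ be a compact class of saturating models on which $f$ and $\nabla f$ are uniformly bounded. A fixed tanh architecture with a compact parameter set is an example. Let $\gamma_{\rm dyn}$ and $\gamma_{\rm inst}$ be the smallest values of $\|\partial_iF_j\|_{L^2(\pi)}$ and $|\Theta_{ij}|$ over true edges.

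**Corollary 4.5 (Recovery without finite-gap bias).** *Fix any $\Delta>0$, and suppose the true model lies in $\mathcal K$ and satisfies the rank condition. There is a function $\delta$ with $\delta(\eta)\to0$ as $\eta\to0$ such that $d(\widehat J,J_{zx})\le\eta$ implies that every edge score from (7) is within $\delta(\eta)$ of its true value. If*

$$
\gamma_{\rm dyn}>2\delta(\eta),\qquad\gamma_{\rm inst}>2\delta(\eta),
$$

*then thresholding at $\delta(\eta)$ recovers both graphs exactly, as does top-$k$ selection with the true edge counts. If every member of $\mathcal K$ satisfies the rank condition, one function $\delta$ serves for all of them.*

The proof is in Appendix F. The CAST bounds contain bias terms $b_{\rm dyn}(\Delta)$ and $b_{\rm inst}(\Delta)$ that remain at zero score error. Here any positive margin suffices once the score is accurate enough. In exchange, the estimator fits a model class, and $\delta$ is not explicit.

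## 5 EXAMPLES

**One weak edge.** Take

$$
F(x)=(-x_1+\varepsilon\tanh x_3,\ x_1-x_2,\ x_2-x_3)
$$

and any $\Sigma\succ0$. At $\varepsilon=0$, the CAST readout $(M-I)/\Delta$ has a spurious $(3,1)$ entry equal to $\Delta e^{-\Delta/1}/2$. The edge $3\to1$ has strength at most $|\varepsilon|$, which can be far below this bias. Since $e_1,Ae_1,A^2e_1$ span $\mathbb R^3$, Theorem 4.1 identifies both graphs for every $\varepsilon\ne0$ and every gap.

**An aliased rotation.** In the plane, let $\Sigma=I$ and let $\Omega$ be rotation by a right angle. The matrices $-I$ and $-I+(2\pi/\Delta)\Omega$ give the same transition law at gap $\Delta$, so even both blocks cannot separate them. After adding $\varepsilon\tanh(x_2)e_1$ to the second drift, with $\varepsilon\ne0$, the rank condition holds. The cross block then determines the rotation frequency.

**Two gaps with the same block.** In one dimension, $-1/K=P(1+M)$. The models $(M,P)=(1/2,8)$ and $(1/3,9)$ both give $12$ at gap $\Delta$ and $10$ at gap $2\Delta$. At gap $3\Delta$ they give $9$ and $28/3$.

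## 6 RELATED WORK

**Identification from sampled dynamics.** Aliasing in linear systems goes back to Phillips (1973) and Hansen & Sargent (1983). Fixed-gap identification from the full transition law has been studied for reversible processes (Hansen & Scheinkman, 1995), scalar diffusions (Gobet et al., 2004), and reflected diffusions in divergence form (Nickl, 2024). Zeng et al. (2022) give a Nyquist-type criterion for deterministic systems, and Guan et al. (2024; 2025) identify linear and gradient systems from time marginals. Theorem 4.1 covers nonreversible nonlinear systems and uses the transition density only up to unknown factors in the starting state and the increment.

**Transition scores.** The closest work is the CAST paper, from which we take the two targets, the cross block and the form of the margin condition. Theorem 4.4(1) uses its device of rotating a model whose cross block is scalar. In discrete time, Kinger et al. (2026) show that cross-block score products give the mean transition Jacobian up to sign and multiplication by the noise precision. The invariance of a mixed log-density derivative under separate reweighting of its arguments is classical (Holland & Wang, 1987). We know of no earlier result that recovers both the drift Jacobian and an unknown noise covariance from the cross block.

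**Proof techniques.** We use the Girsanov formula for bridges (Qian & Zheng, 2004). Albeverio et al. (1989) and Albeverio & Marinelli (2004) combine bridge formulas with short-time limits to recover gradient drifts from line integrals. Our distant-endpoint limit is closer in spirit to the high-velocity method of Enss & Weder (1995). Step 2 of Lemma 3.2 adapts the analysis of first-order operators that preserve a finite-dimensional function space (Turbiner, 1988; Kamran & Olver, 1990). The use of generic measurements in Theorem 4.4(3) is related to Sontag (2002).

## 7 DISCUSSION AND CONCLUSION

Under the rank condition, the curvature block adds no identifying information about the two graphs. This matters when transitions are recorded with an unknown positive probability of the form $a(x)b(y-x)$, as when a tracker tends to lose large displacements. Such selection generally changes the curvature block. It changes the log density only by a separable function, so both graphs remain identified.

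Several questions are left open. We do not cover unbounded nonlinearities, including the quadratic mechanisms in the CAST experiments, or scores perturbed by artificial terminal noise. The case $\mathcal C\ne\mathcal C^*=\mathbb R^D$ is undecided, as is the worst-case number of gaps for nonreversible linear models. Corollary 4.5 gives neither a rate nor an efficient algorithm. Because the proof uses distant endpoints, the inverse problem may be badly conditioned, and curvature can still help in finite samples.

# Appendix

## A Notation and Linear Identities

Dots denote time derivatives. When comparing two models, we write both with the union of their directions $w_k$. This only subdivides facets and leaves $\mathcal C$ unchanged.

Since $Q_\tau=P-e^{A\tau}Pe^{A^\top\tau}$, equation (3) gives

$$
m_\tau=e^{-A\tau}(y-P\lambda)+Pe^{A^\top\tau}\lambda,\qquad \dot m_\tau=-Am_\tau-\Sigma\lambda_\tau .
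\tag{8}
$$

Both $(y,\lambda)$ and $(y-P\lambda,\lambda)$ are linear coordinate systems on the space of endpoint pairs. Let $e^{\tau H}$ be the flow $(y,\lambda)\mapsto(m_\tau,\lambda_\tau)$. In the second coordinate system, $H=\operatorname{diag}(-A,A^\top)$.

Suppose $K=K'$. From $\lambda=Q^{-1}u-Kx$ we get $\lambda'=\lambda+Eu$, and therefore

$$
q\cdot\lambda\equiv q'\cdot\lambda'\quad\Longrightarrow\quad q=q'\ \text{ and }\ Eq=0 .
\tag{9}
$$

Indeed, setting $u=0$ gives $K^\top q=K^\top q'$, so $q=q'$. Then $q\cdot Eu=0$ for all $u$, and $E$ is symmetric.

Finally, let $\mathcal L$ be the generator of (1). Adding the backward and forward equations gives

$$
2\partial_tp_t=(\mathcal L_x+\mathcal L_y^*)p_t,
\tag{10}
$$

which is uniformly parabolic in $(x,y)$.

## B Proof of the Fixed-Gap Expansion

*Proof of Lemma 3.1.* **Regular pairs.** Fix $y$. Then $\lambda$ is an invertible affine function of $x$, and for $\tau>0$, $m_\tau$ is an invertible affine function of $\lambda$.

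The set $\{(\tau,\lambda):\tau>0,\ w_k\cdot m_\tau=0\}$ is thus a $D$-dimensional manifold. Multiple zeros are the critical points of its projection to $\lambda$, so by Sard's theorem they occur for a null set of $\lambda$. Simultaneous zeros for two directions form a manifold of dimension $D-1$, whose projection is null. At $\tau=0$ the derivative is $-w_k\cdot(Ay+\Sigma\lambda)$, and at $\tau=\Delta$ the value is $w_k\cdot x$. Each vanishes only on a hyperplane of values of $x$.

**Bridge formula.** Conditioned on endpoints $\tilde\zeta$, the linear process is $X_s=m_{\Delta-s}(\tilde\zeta)+Y_s$, where $Y$ is the Gaussian bridge from $0$ to $0$. For a Brownian motion $B$ with covariance $\Sigma$,

$$
dY_s=(AY_s+\beta_s)\,ds+dB_s,\qquad \beta_s=-\Sigma e^{A^\top(\Delta-s)}Q_{\Delta-s}^{-1}e^{A(\Delta-s)}Y_s .
$$

The vector $\beta_s$ is centered Gaussian with $\mathbb E|\beta_s|^2=O((\Delta-s)^{-1})$. By Minkowski's inequality, the $L^r$ norm of $\int_0^\Delta|\beta_s|ds$ is $O(\sqrt r)$. Hence

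$$
\Xi[h]=\int_0^\Delta\Theta h_s\cdot(\beta_s\,ds+dB_s)-\frac12\int_0^\Delta h_s\cdot\Theta h_s\,ds
$$

has exponential moments of every order, uniformly over adapted $h$ bounded by a fixed constant. By Itô's isometry and dominated convergence, $\Xi[h]$ is continuous in probability under bounded almost everywhere convergence of $h$.

Girsanov's theorem applies because $f$ is bounded. Conditioning on the endpoint and using (8) gives

$$
e^{\psi(\tilde\zeta)}=\mathbb E\exp\Big\{\int_0^\Delta f(X_s)\cdot\lambda_{\Delta-s}(\tilde\zeta)\,ds+\Xi[f(X)]\Big\}.
\tag{11}
$$

Both sides are continuous, so this holds for every $\tilde\zeta$.

**Uniform bound.** Take $\tilde\zeta=R\zeta+\omega$. Write $m_\tau,\lambda_\tau$ for the values at $\zeta$, and set $y_\tau=m_\tau(\omega)+Y_{\Delta-\tau}$. The exponent in (11), minus $RS(\zeta)$, equals

$$
I_R+\int_0^\Delta f(X_s)\cdot\lambda_{\Delta-s}(\omega)\,ds+\Xi[f(X)],\qquad
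I_R=R\int_0^\Delta\big[f(Rm_\tau+y_\tau)-f_\infty(m_\tau)\big]\cdot\lambda_\tau\,d\tau .
\tag{12}
$$

Integrating the derivative bounds in (2) gives

$$
|f(Rm_\tau+y_\tau)-f_\infty(m_\tau)|\le C\sum_k\Big(1+\big(R|w_k\cdot m_\tau|-C\|y_\cdot\|_\infty\big)_+\Big)^{-2}.
\tag{13}
$$

All zeros of $w_k\cdot m_\tau$ are simple, so $|I_R|\le C(1+\|y_\cdot\|_\infty)$. The supremum of a continuous Gaussian process has all exponential moments. Thus (12) has exponential moments of every order, uniformly in $R$. These give an upper bound for $\psi(R\zeta)-RS(\zeta)$, and Jensen's inequality gives a lower bound.

**The limit.** Now let $\zeta=(\xi,0)$. By (13), intervals free of zeros contribute $o(1)$ to $I_R$. Near a zero $\tau_*$, substitute $t=R(\tau-\tau_*)$ and apply dominated convergence path by path.

At $\tau_*=0$ we have $y_0=y$ and $\dot m_0=-\Sigma\lambda$, so the contribution tends to $T(y)$.

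At an interior zero, exactly one argument of $g$, say the $k$th, stays finite. Let $G$ be the resulting one-variable limit of $g$, and let $\nu=w_k\cdot\dot m_{\tau_*}$. The contribution tends to

$$
\lambda_{\tau_*}\cdot\int_{\mathbb R}\big[G(\nu t+w_k\cdot y_{\tau_*})-G(\operatorname{sgn}(\nu t)\infty)\big]dt
=\text{const}+\frac{\lambda_{\tau_*}\cdot(G(\infty)-G(-\infty))}{|\nu|}\,w_k\cdot y_{\tau_*}.
$$

In the other two terms of (12), $f(X_s)$ converges boundedly to $f_\infty(m_{\Delta-s})$ for almost every $s$. Hence (12) converges in probability to the sum of $T(y)$, an affine function of $\omega$, and a random variable that does not depend on $\omega$. Uniform integrability of the exponentials yields (4). □

## C Proofs for Identification from One Block

*Proof of Lemma 3.2.* Define linear functionals of $\zeta$ by

$$
n_\tau=w\cdot m_\tau,\qquad l_\tau=\int_0^\tau c\cdot\lambda_r\,dr=\big(A^{-1}(e^{A\tau}-I)c\big)\cdot\lambda .
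$$

They satisfy

$$
n_{\tau+s}=n_\tau\circ e^{sH},\qquad l_{\tau+s}=l_s+l_\tau\circ e^{sH},\qquad n_0=n_0'=w\cdot y,\qquad n_\Delta=n'_\Delta=w\cdot x .
\tag{14}
$$

By (8), $n_\tau=n_\tau^++n_\tau^-$, where

$$
n^+_\tau=(e^{-A^\top\tau}w)\cdot(y-P\lambda),\qquad n^-_\tau=(e^{A\tau}Pw)\cdot\lambda .
$$

These parts are nonzero and lie in complementary subspaces. As $\tau\to\infty$, the first grows exponentially and the second decays exponentially. Consequently $n_0,n_s$ are independent for $s\ne0$, and so are $n_0,\dot n_0$.

**Step 1: the crossing times have the same level sets.** Near $\zeta_0$, the functions $\tau(\zeta)$ and $\tau'(\zeta)$ are analytic. Their differentials are nonzero multiples of $n_{\tau(\zeta)}$ and $n'_{\tau'(\zeta)}$.

Suppose these differentials are independent somewhere. Then they are independent on an open set where $n_0(\zeta)\ne0$. Its image $\mathcal U$ under $(\tau,\tau')$ is open. For $(s,t)\in\mathcal U$, the functionals $n_0,n_s,n'_t$ are independent, since the last two vanish at a point where the first does not.

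The equality $V=V'$ says that $l_s=l'_t$ on an open piece of $\ker n_s\cap\ker n'_t$. Therefore

$$
(l_s-l'_t)\wedge n_s\wedge n'_t=0
\tag{15}
$$

on $\mathcal U$, and by analyticity on $\mathbb R^2$. Setting $t=0$, and then $s=0$, gives

$$
l_s=a(s)n_s+b(s)n_0,\qquad l'_t=a'(t)n'_t+b'(t)n_0\qquad(s,t\ne0).
$$

Substituting into (15) gives $b(s)=b'(t)$ on $\mathcal U$. So $b(s)$ equals a constant $b$ on an interval. By analyticity, $l_s-bn_0=a(s)n_s$ for every $s\ne0$. The two parts of this identity are

$$
-bn_0^+=a(s)n_s^+,\qquad l_s-bn_0^-=a(s)n_s^- .
$$

The first gives $a(s)\to0$ as $s\to\infty$. The limit of the second gives $-A^{-1}c=bPw$, so $l_s=b(n_0^--n_s^-)$. The second identity now says $a(s)=-b$. Hence $b=0$ and $c=0$, a contradiction.

Thus $\tau=h(\tau')$ for an analytic local diffeomorphism $h$ with $h(0)=0$. The hyperplanes $\ker n'_t$ and $\ker n_{h(t)}$ coincide, and $l'_t=l_{h(t)}$ on them. For small $t$, it follows that

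$$
n'_t=\kappa(t)n_{h(t)},\qquad l'_t=l_{h(t)}+\iota(t)n_{h(t)},
\tag{16}
$$

with $\kappa,\iota$ analytic and $\kappa(0)=1$.

**Step 2: the possible time changes.** By (14), $\dot n'_t=n'_t\circ H'$ and $\dot l'_t=l'_t\circ H'+\dot l'_0$. Differentiating (16) therefore gives

$$
n_\tau\circ H'=v(\tau)\dot n_\tau+k(\tau)n_\tau,\qquad
l_\tau\circ H'+\dot l'_0=v(\tau)\dot l_\tau+j(\tau)n_\tau,
\tag{17}
$$

where $v=\dot h\circ h^{-1}$, $k=(\dot\kappa/\kappa)\circ h^{-1}$, and $j$ is analytic. Compose with $e^{-\tau H}$ and use the independence of $n_0,\dot n_0$. This shows that $v$ and $k$, and then $j$, are exponential polynomials. So (17) extends to all real $\tau$.

After complexifying, introduce the finite-dimensional function spaces

$$
\mathcal E=\{n_\cdot(\zeta):\zeta\in\mathbb C^{2D}\},\qquad
\mathcal F=\{(n_\cdot(\zeta),\,l_\cdot(\zeta)+a):\zeta\in\mathbb C^{2D},\ a\in\mathbb C\}.
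$$

Both are translation invariant by (14). We use the following elementary fact. A translation-invariant vector space of exponential polynomials, or of tuples of them, is closed under $\partial=d/d\tau$. It therefore contains the component of each of its elements at each exponent.

In particular, $\mathcal E=\bigoplus_{\mu\in\Lambda}\mathcal E_\mu$, where $\mathcal E_\mu$ consists of $e^{\mu\tau}$ times the polynomials of degree below some $d_\mu\ge1$. The set $\Lambda$ is closed under conjugation. It avoids the imaginary axis and has points on both sides of it.

Call a triple $(v,k,j)$ of exponential polynomials *admissible* if

$$
(\varphi,\rho)\mapsto(v\dot\varphi+k\varphi,\ v\dot\rho+j\varphi)
$$

maps $\mathcal F$ into itself. The triple in (17) is admissible. Admissible triples form a translation-invariant vector space, so we may treat each exponent separately.

*(a) The component of $(v,k)$ at exponent zero is constant.* Otherwise, differentiation gives an admissible triple whose first two entries are affine, with slopes $(v_1,k_1)\ne0$. Applying it to $\tau^{d_\mu-1}e^{\mu\tau}$ forces $v_1\mu+k_1=0$ for every $\mu\in\Lambda$. This is impossible because $|\Lambda|\ge2$.

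*(b) A nonzero exponent forces an arithmetic progression.* Suppose $(v,k)$ has a nonzero component at an exponent $b\ne0$. Applying a power of $\partial-b$ gives an admissible triple $e^{b\tau}(v_b,k_b,j_b(\tau))$, with constants $(v_b,k_b)\ne0$ and a polynomial $j_b$.

The operator $e^{b\tau}(v_b\partial+k_b)$ maps $\mathcal E_\mu$ into $\mathcal E_{\mu+b}$, and its kernel has dimension at most one. It annihilates $\mathcal E_\mu$ whenever $\mu+b\notin\Lambda$. So there is exactly one such $\mu$, it has $d_\mu=1$, and the operator is injective on every other $\mathcal E_\mu$. Hence $\Lambda$ is a progression with difference $b$, and every $d_\mu$ equals one.

The real parts in $\Lambda$ are not all equal, so they are distinct. Closure under conjugation then makes $\Lambda$ real:

$$
\Lambda=\{\mu_-,\mu_-+\nu,\dots,\mu_+\},\qquad \mu_-<0<\mu_+,\qquad \nu>0,\qquad b=\pm\nu .
$$

*(c) The exponent $-\nu$ does not occur.* If it did, the operator in (b) would annihilate $e^{\mu_-\tau}$. After scaling, the triple would be $e^{-\nu\tau}(1,-\mu_-,j_b(\tau))$.

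The space $\{\rho:(0,\rho)\in\mathcal F\}$ would then be invariant under $e^{-\nu\tau}\partial$. Its elements are constants plus terms whose exponents have negative real part. Applying the operator to a term whose exponent has the least real part shows that the space contains only constants.

For $\mu\in\Lambda$, take a pair $(e^{\mu\tau},\rho)\in\mathcal F$ of pure exponent $\mu$. Then $(0,\dot\rho-\mu\rho)\in\mathcal F$, so $\rho=\gamma_\mu e^{\mu\tau}$ for a constant $\gamma_\mu$. These pairs and $(0,1)$ span $\mathcal F$. We have $\gamma_{\mu_+}=0$ because $l_\tau$ has no growing term. Not all $\gamma_\mu$ vanish, because $c\ne0$.

Since $\mu-\nu\ne0$ for $\mu\in\Lambda$, admissibility gives

$$
\mu\gamma_\mu+j_b(\tau)=(\mu-\mu_-)\gamma_{\mu-\nu},
$$

where the right side is zero at $\mu=\mu_-$. That case gives $j_b=-\mu_-\gamma_{\mu_-}$. As $0\notin\Lambda$, induction gives $\gamma_\mu=\gamma_{\mu_-}$ for every $\mu$. All $\gamma_\mu$ then vanish, a contradiction.

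We conclude that the operator $\mathcal D=v\partial+k$ on $\mathcal E$ has the form

$$
\mathcal D=v_0\partial+k_0+\mathcal D_+ ,
$$

with real constants $v_0,k_0$. Either $\mathcal D_+=0$, or $\Lambda$ is the progression in (b) and $\mathcal D_+$ is an operator of order at most one that raises exponents by $\nu$.

**Step 3: the time change is trivial.** The map $\zeta\mapsto n_\cdot(\zeta)$ intertwines $H'$ with $\mathcal D$. Hence $n'_t(\zeta)=(e^{t\mathcal D}n_\cdot(\zeta))(0)$, and $n'_\Delta=n_\Delta$ gives

$$
(e^{\Delta\mathcal D}\varphi)(0)=\varphi(\Delta)\qquad(\varphi\in\mathcal E).
\tag{18}
$$

If $\mathcal D_+=0$, take $\varphi=e^{\mu\tau}$ and compare moduli. This gives $v_0\operatorname{Re}\mu+k_0=\operatorname{Re}\mu$ for two different real parts, so $\mathcal D=\partial$.

Suppose $\mathcal D_+\ne0$. Then $\mathcal D$ is triangular with eigenvalues $v_0\mu+k_0$, and $e^{\mu_+\tau}$ is an eigenfunction. By (18), $v_0\mu_++k_0=\mu_+>0$. Since $n'_t$ has a nonzero decaying part, some eigenvalue is negative. Thus $v_0>0$ and $\mu':=v_0\mu_-+k_0<0$.

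Let $\chi(\zeta)$ be the coefficient of $e^{\mu_-\tau}$ in $n_\tau(\zeta)$. This nonzero functional satisfies $\chi\circ H=\mu_-\chi$ and $\chi\circ H'=\mu'\chi$. Both eigenvalues are negative, so the block forms of $H$ and $H'$ give

$$
\chi=q\cdot\lambda=q'\cdot\lambda',\qquad Aq=\mu_-q,\qquad A'q'=\mu'q'.
$$

By (9), $q=q'$ and $Q^{-1}q=Q'^{-1}q$. The equality $Kq=K'q$ now gives $e^{\mu_-\Delta}=e^{\mu'\Delta}$. So $\mu'=\mu_-$, and therefore $v_0=1$ and $k_0=0$.

Finally, take $\varphi=e^{(\mu_+-\nu)\tau}$ and write $\mathcal D_+\varphi=\epsilon e^{\mu_+\tau}$. Equation (18) becomes

$$
\epsilon\,\big(e^{\mu_+\Delta}-e^{(\mu_+-\nu)\Delta}\big)/\nu=0 .
$$

Thus $\mathcal D_+$ annihilates two different exponentials, which forces $\mathcal D_+=0$. This contradiction proves $\mathcal D=\partial$. Hence $h(t)=t$ and $n'_t=n_t$ for all $t$.

**Step 4: conclusion.** Equating the decaying parts of $n_t$ and $n'_t$ and applying (9) gives

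$$
e^{At}Pw=e^{A't}P'w,\qquad Ee^{At}Pw=0 .
$$

At $t=0$ this gives $P'w=Pw$, which proves the claim for $q=Pw$.

Evaluate the second identity in (16) at $\zeta_*=(M^{-1}Pw,Pw)$. There $\lambda=0$ and $\lambda'=E(I-M^{-1})Pw=0$, so $\iota(t)n_t(\zeta_*)=0$. Since $n_0(\zeta_*)=w^\top Pw>0$, the function $\iota$ vanishes near zero. Hence $l'_t=l_t$ for all $t$. Differentiating and applying (9) gives $c'=c$ and the claim for $q=c$. □

*Proof of Theorem 4.1.* If the drifts are analytic, (10) has analytic coefficients, and its solutions are analytic in the space variables (Friedman, 1958). Equality of cross blocks on an open set then extends everywhere. We may thus assume that $\log p'-\log p$ is separable.

**The quadratic term.** Choose a pair that is regular for both models, with $y$ on none of the hyperplanes. All nearby pairs are regular. Take a small rectangle there in the coordinates $(x,u)$, and dilate it by $R$. By Lemma 3.1,

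$$
0=R^2(u_1-u_2)^\top(K'-K)(x_1-x_2)+O(R).
$$

Hence $K'=K$. So $\log p_0'-\log p_0$ is separable, and therefore so is $\psi'-\psi$.

**The linear term.** Fix a switch $(w,c)$ and a point $y_0$ on a corresponding facet of the common arrangement. Let $c'$ be the jump of $f'_\infty$ there, possibly zero. Choose $x_0$ so that $\zeta_0=(x_0,y_0)$ is regular for both models. Again all nearby pairs are regular. By Lemma 3.1, $S'-S$ has vanishing rectangular differences near $\zeta_0$.

The interior crossing times at $\zeta_0$ are simple and distinct, so they vary analytically with $\zeta$. Let $S_0$ be the analytic function obtained from the integral defining $S$ by ignoring the crossing near $\tau=0$. That is, on the initial interval we use the value that $f_\infty(m_\tau(\zeta_0))$ takes for small $\tau>0$. The branches $S_\pm$ of $S$ on $\{\pm w\cdot y>0\}$ are

$$
(S_+,S_-)=\begin{cases}(S_0+V,\ S_0),&\dot n_0(\zeta_0)<0,\\ (S_0,\ S_0-V),&\dot n_0(\zeta_0)>0.\end{cases}
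$$

Both branches are analytic near $\zeta_0$, and $S_+-S_-=V$. The same holds for the second model.

Write $Z=S'-S$ in the coordinates $(x,u)$, and let $u_0=y_0-x_0$. Choose $x_1,u_1$ close to $x_0,u_0$, with $w\cdot(x_0+u_1)\ne0$ and $w\cdot(x_1+u_0)\ne0$. Then

$$
Z(x,u)=Z(x,u_1)+Z(x_1,u)-Z(x_1,u_1),
$$

and the right side is analytic near $(x_0,u_0)$. The analytic functions $S'_+-S_+$ and $S'_--S_-$ each agree with $Z$ on an open set, so they coincide. Hence $V=V'$.

Lemma 3.2, applied to each switch, gives $A'=A$ and $E=0$ on $\mathcal C$. If $\mathcal C=\mathbb R^D$, then $A'=A$ and $Q'=Q$. The formulas $P=\sum_{r\ge0}M^rQ(M^\top)^r$ and $\Sigma=-(AP+PA^\top)$ give $\Sigma'=\Sigma$.

**The bounded term.** The two models now share their linear reference. Take a regular pair $\zeta=(\xi,0)$. Apply (4) at the four points $R\zeta+(x_i,x_i+u_j)$, which form a rectangle in the coordinates $(x,u)$. We find that $(T'-T)(x+u)$ has vanishing rectangular differences. Being continuous, $T'-T$ is affine.

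Its derivative in the direction $\Sigma\lambda$ is

$$
\lambda\cdot(f'-f)(y)-\lambda\cdot(f'_\infty-f_\infty)(-\Sigma\lambda).
$$

So $\lambda\cdot(f'-f)$ is constant. This holds for almost every $\xi$, hence for almost every $\lambda=-Q^{-1}M\xi$. Therefore $f'-f$ is constant and $\nabla F'=\nabla F$. □

## D Proofs of the Converse and the Network Criterion

*Proof of Theorem 4.2.* Moving the origin to $-A^{-1}f(0)$ lets us assume that $f$ takes values in $\mathcal C^*$. Choose a small symmetric matrix $E$ with $E\mathcal C^*=0$, and set

$$
Q'=(Q^{-1}+E)^{-1},\qquad M'=I+Q'K .
$$

The eigenvalue hypothesis provides a holomorphic logarithm near the spectrum of $M$, symmetric under conjugation, with $\operatorname{Log}M=\Delta A$. Put $A'=\Delta^{-1}\operatorname{Log}M'$ and $f'=f$. Define $\Sigma'$ by $Q'=\int_0^\Delta e^{A's}\Sigma'e^{A'^\top s}ds$.

Here and below we use that $Y\mapsto\int_0^\Delta e^{A_1s}Ye^{A_2s}ds$ is invertible for Hurwitz $A_1,A_2$. Its eigenvalues are $(e^{\mu\Delta}-1)/\mu$ with $\operatorname{Re}\mu<0$. For small $E$, the matrix $A'$ is Hurwitz and $\Sigma'\succ0$. Different $E$ give different $(A',\Sigma')$.

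**What the perturbation preserves.** We have

$$
Q'-Q=-Q'EQ,\qquad M'-M=(Q'-Q)K=-Q'E(M-I).
$$

Thus $M'=M$ on $\mathcal C^*$. Since $Q\mathcal O\subseteq\mathcal C^*$, also $Q'=Q$ and $M'^\top=M^\top$ on $\mathcal O$. The holomorphic functional calculus gives $A'=A$ on $\mathcal C^*$ and $A'^\top=A^\top$ on $\mathcal O$. For $o\in\mathcal O$, it follows that

$$
\int_0^\Delta e^{A's}(\Sigma'-\Sigma)e^{A^\top s}o\,ds=(Q'-Q)o=0 .
$$

By the invertibility just noted, $\Sigma'=\Sigma$ on $\mathcal O$.

**Splitting the transition.** Let $\Pi$ be the orthogonal projection onto $\mathcal O$, and let $B=LW$. The process $\Pi X$ is autonomous and driven by $\Pi B$, with the same coefficients in both models. Also $f(X)=f(\Pi X)$.

Let $\Gamma=\Sigma\Pi(\Pi\Sigma\Pi)^+$, where $+$ denotes the pseudoinverse. This matrix is the same in both models and has range in $\mathcal C^*$. The Brownian motion $B-\Gamma B$ is independent of $\Pi B$. Variation of constants gives

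$$
X_\Delta=Mx+G+U_x,\qquad U_x=\int_0^\Delta e^{A(\Delta-s)}\big(f(X_s)\,ds+\Gamma\,dB_s\big)\in\mathcal C^* .
$$

Here $G$ is centered Gaussian, independent of $U_x$, and does not involve $f$. Likewise $X'_\Delta=M'x+G'+U'_x$, and $U'_x$ has the law of $U_x$.

Reweight the first law by $\exp(-u^\top Eu/2)$, where $u=X_\Delta-x$, and normalize. Since $EU_x=0$, this changes only the law of $G$, in a way that does not depend on $f$.

For $f=0$, completing the square shows that the reweighted law of $X_\Delta$ is $\mathcal N(M'x,Q')$. Cancelling the Gaussian characteristic function of $U_x$ shows that the reweighted law of $Mx+G$ is the law of $M'x+G'$. Hence, for the given $f$ too,

$$
p'(x,y)=a(x)\,e^{-u^\top Eu/2}\,p(x,y),
$$

where $a(x)$ is the normalizing factor. The cross blocks therefore agree. □

*Proof of Corollary 4.3.* The matrix $A=-\operatorname{diag}(a_j)$ has distinct real eigenvalues. Its invariant subspaces are coordinate subspaces, and the eigenvalue hypothesis of Theorem 4.2 holds.

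The directions are the vectors $e_i$ for nodes with an outgoing edge, and their jumps are $2\sum_jb_{ji}e_j$. Moreover, $P_{ji}=\Sigma_{ji}/(a_i+a_j)$. Thus $\mathcal C$ and $\mathcal C^*$ coincide. Both are spanned by the $e_j$ such that $j$ has an incoming edge or $\Sigma_{ji}\ne0$ for some $i$ with an outgoing edge. Because $\Sigma_{jj}>0$, this includes every nonisolated node. Apply Theorems 4.1 and 4.2. □

## E Proof for Linear Drifts at Several Gaps

*Proof of Theorem 4.4.* Write $K(t)=Q_t^{-1}(e^{At}-I)$ and $R_t=-K(t)^{-1}$. In a reversible model, $A$ is diagonalizable with negative real eigenvalues, and $AP=PA^\top$. Hence

$$
R_t=(I+e^{At})P .
\tag{19}
$$

**Part 1.** Let $t_1<t_2$. The function $a\mapsto(1+e^{at_1})/(1+e^{at_2})$ exceeds one on $(-\infty,0)$ and tends to one at both ends. It therefore takes equal values at some $\tilde a<a<0$. Choose $0<r<\tilde r$ with

$$
r(1+e^{at_i})=\tilde r(1+e^{\tilde at_i}),\qquad i=1,2 .
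$$

For an orthogonal projection $\Pi$, set

$$
A=a\Pi+\tilde a(I-\Pi),\qquad P=r\Pi+\tilde r(I-\Pi),\qquad\Sigma=-2AP .
$$

By (19), $R_{t_1}$ and $R_{t_2}$ do not depend on $\Pi$. Since $a\ne\tilde a$ and $|ar|<|\tilde a\tilde r|$, both graphs equal the off-diagonal support of $\Pi$. Take $\Pi=0$ and $\Pi=\mathbf 1\mathbf 1^\top/D$.

**Part 2.** For $t_1<t_2<t_3$, equation (19) gives

$$
(R_{t_3}-R_{t_2})(R_{t_2}-R_{t_1})^{-1}=\chi(A),\qquad
\chi(a)=\frac{\int_{t_2}^{t_3}e^{a(s-t_2)}ds}{\int_{t_1}^{t_2}e^{a(s-t_2)}ds}.
$$

The numerator increases strictly in $a$, and the denominator decreases. So $\chi$ is injective and $\chi(A)$ determines $A$. Then (19) determines $P$, and $\Sigma=-2AP$.

**Part 3.** The function $K(t)$ is analytic on a neighborhood of $[0,\infty)$, with

$$
K(t)=\Theta A-\tfrac t2A^\top\Theta A+O(t^2).
$$

Its germ at zero determines $A^\top=-2\dot K(0)K(0)^{-1}$, and then $\Theta$. Two different models therefore agree at only finitely many gaps in any bounded interval. This proves the last assertion.

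Let $\Phi(A,\Sigma)=(R_{t_1},R_{t_2})$. This map is analytic on the parameter space, which is connected and open, of dimension $d_0=D^2+D(D+1)/2$. At $A=aI$ and $P=I$, with $m=e^{at}$, its differential is given by

$$
\delta R_t=(1+m)\,\delta P+\frac{tm}{1-m}\big(\delta A-m\,\delta A^\top\big).
$$

If this vanishes, its antisymmetric part shows that $\delta A$ is symmetric. Then $\delta P+\frac{tm}{1+m}\delta A=0$. For $a$ near zero, the coefficients at $t_1$ and $t_2$ differ, so $\delta A=\delta P=0$. Hence $\Phi$ is an immersion outside a proper analytic subset $\mathcal Z$, which is null.

Since $\Phi$ is locally Lipschitz, $\Phi(\mathcal Z)$ has zero $d_0$-dimensional Hausdorff measure. Since $\Phi$ is locally bi-Lipschitz off $\mathcal Z$, the set $\Phi^{-1}(\Phi(\mathcal Z))$ is null. For a model outside this set, the fiber of $\Phi$ consists of isolated points and is countable. Each other member of the fiber agrees with the model at only countably many gaps. Any third gap outside the union of these sets separates the model from all of them. □

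## F From an Estimated Score to Support Recovery

*Proof of Corollary 4.5.* We first show that $\theta\mapsto J^\theta_{zx}$ is continuous on $\mathcal K$ for the distance $d$. Let $\theta_n\to\theta$. By Gronwall's inequality, the transition laws converge weakly from each starting point.

The densities solve (10) with uniform ellipticity, locally uniformly bounded coefficients, and uniform local $L^1$ bounds. The interior supremum and Hölder estimates for parabolic equations (Ladyzhenskaya et al., 1968, Chapter III) make them locally bounded and equicontinuous at time $\Delta$. They therefore converge locally uniformly to $p^\theta$, which is positive. Their logarithms also converge locally uniformly. Two integrations by parts against each $\phi_r$ give $d(J^{\theta_n}_{zx},J^\theta_{zx})\to0$. In particular, the minimum in (7) is attained.

Let $\theta$ be the true model, and define

$$
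\delta(\eta)=\sup\ \max_{i,j}\ \max\big\{\|\partial_iF'_j-\partial_iF_j\|_{L^2(\pi)},\ |\Theta'_{ij}-\Theta_{ij}|\big\},
$$

where the supremum is over $\theta'\in\mathcal K$ with $d(J^{\theta'}_{zx},J^\theta_{zx})\le2\eta$. The quantity under the supremum is continuous on $\mathcal K$ by dominated convergence.

If $\delta(\eta)$ did not tend to zero, compactness would give a model $\theta'$ with $d(J^{\theta'}_{zx},J^\theta_{zx})=0$ and $(\nabla F',\Sigma')\ne(\nabla F,\Sigma)$. The bumps $\phi_r$ separate continuous functions, so the two cross blocks would be equal. This contradicts Theorem 4.1. When all members satisfy the rank condition, the same argument on $\mathcal K\times\mathcal K$ gives a uniform $\delta$.

If $d(\widehat J,J^\theta_{zx})\le\eta$, minimality in (7) and the triangle inequality give $d(J^{\widehat\theta}_{zx},J^\theta_{zx})\le2\eta$. Every edge score is therefore within $\delta(\eta)$ of its true value. Absent edges score at most $\delta(\eta)$, and under the margin conditions all true edges score more than $\delta(\eta)$. □
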